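\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{natbib,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\Ball{\mathbb{B}}
\def\X{\mathbf{X}}
\def\W{\mathbf{W}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\dd{\,\mathrm{d}}

\begin{document}

\title{Corners and Asymptotically Sharp Radial Bounds for a High-Dimensional Quadratic Stopping Problem under Box Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal stopping of a $d$-dimensional Brownian motion with payoff $\|\x\|^2$ and discount rate $r$ when each coordinate of the drift is only known to lie in $[-\kappa,\kappa]$. Alvarez and Christensen enclosed the continuation region between those of two solvable problems, with Euclidean ambiguity levels $\kappa\sqrt d$ and $\kappa$. We determine how far these levels can be improved when $\kappa,r$ are fixed and $d\to\infty$. If $r\ge(2+2\sqrt2)\kappa^2$, the level $\kappa\sqrt d$ is optimal up to an additive constant. Otherwise it can be reduced by a factor which we identify and which tends to $1/\sqrt2$ as $r/\kappa^2\to0$. The best replacement for $\kappa$ is $\kappa+(1+o(1))\sqrt{r/d}$. Our main tool is an exact result: for large $d$, the optimal boundary coincides with the myopic one on coordinate subspaces of sufficiently large codimension. For $r\ge(2+2\sqrt2)\kappa^2$ the least such codimension is asymptotic to $\sqrt{(27\pi/8)(1+r/\kappa^2)d}$. For any fixed $\kappa,r$ and all large $d$, the continuation region has corners and its circumradius equals $(\sqrt{\kappa^2+rd}-\kappa)/r$.
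\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 35R35, 91G80\\

\noindent{\bf Keywords:} $\kappa$-ambiguity, multidimensional optimal stopping, reflected Brownian motion, myopic rule, free boundary.

\section{Introduction}

A decision maker who doubts the drift of a Brownian factor model has to specify which drifts are considered possible. With one factor this set is an interval. With several factors one may bound the Euclidean length of the drift, or one may bound each coordinate separately. The first choice preserves the rotational symmetry of Brownian motion and leads to solvable problems. The second is natural when the factors are assessed one at a time, but it destroys the symmetry. It is therefore useful to know how much the first model can tell about the second.

The multiple priors model of \citet{GS} was formulated in continuous time by \citet{CE}. \citet{NO} applied it to irreversible investment, and \citet{Ri} and \citet{CR} developed the general stopping theory. \citet{Ch} solved the problem for linear diffusions by means of an explicit family of harmonic functions. \citet{AC1} treated two geometric Brownian motions with a homogeneous payoff. Our starting point is \citet{AC}, where radially symmetric problems are solved under Euclidean ambiguity. In their Section 4.2 they turn to the box $[-\kappa,\kappa]^d$ and observe that its continuation region $\hat C_\kappa$ satisfies
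\begin{equation}\label{sandwich}
C_{\kappa\sqrt d}\subseteq\hat C_\kappa\subseteq C_\kappa,
\end{equation}
where $C_\lambda$ is the continuation region for the ball of radius $\lambda$. They discuss the quadratic payoff in the plane, do not expect an explicit solution, and leave the analysis of the box problem open. We know of no subsequent improvement of \eqref{sandwich}.

In this paper we determine, for the quadratic payoff, how far \eqref{sandwich} can be improved in high dimension. For fixed $\kappa$ and $r$ the inner inclusion has a phase transition at $r=(2+2\sqrt2)\kappa^2$. At and above this rate, $\kappa\sqrt d$ can be lowered by at most a bounded amount. Below it, $\kappa\sqrt d$ can be lowered by a constant factor, and we identify the best one (Theorem \ref{inner}). In the outer inclusion the best level is $\kappa+(1+o(1))\sqrt{r/d}$. In fact, for all large $d$ we find the smallest ball containing $\hat C_\kappa$ exactly (Theorem \ref{outer}).

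An exact answer is possible because part of the free boundary is explicit. The myopic rule stops as soon as the worst case drift of the discounted payoff ceases to be positive. For a nondegenerate diffusion one expects it to stop strictly too early. We show that it does so at every myopic boundary point with $n$ nonzero and $k$ zero coordinates such that
\[
\kappa^2k^2\le\frac{27\pi}{8}(\kappa^2n+rd).
\]
If this inequality fails by a fixed factor, $d$ is large and $(2+2\sqrt2)\kappa^2n\le rd$, then immediate stopping at that point is optimal (Theorem \ref{contact}). Both numerical constants are best possible. As a result, the continuation region has corners in high dimension, although the payoff is smooth and the value function is continuously differentiable.

Several earlier works are related to these findings. \citet{CCMS} characterize the boundary for quadratic payoffs without ambiguity through integral equations. \citet{CI} solve multidimensional problems by the myopic rule in the monotone case, where the process cannot return to the myopic continuation region. Our process can return. Corners are known for the planar obstacle problem with the nonnegative degenerate force term $|x_1|$, see \citet{Ye} and \citet{Liu}, whereas our force term changes sign. The constant $27\pi/8$ comes from the sharp third moment inequality of \citet{Da}. We also use exit times from cones as in \citet{Bu}, and a conditioning argument in the spirit of the good-$\lambda$ method of \citet{BG}.

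The paper is organized as follows. Section 2 states the problems and collects structural properties of their values. Section 3 compares the optimal and myopic boundaries and settles the outer inclusion. Section 4 treats the inner inclusion, and Section 5 concludes.

\section{Underlying Dynamics and Problem Setting}

Let $d\ge2$ and $\kappa,r>0$. We work on the canonical path space. By Girsanov's theorem, each bounded progressively measurable density generator $\bm\theta$ defines a measure $\Q^{\bm\theta}$, locally equivalent to Wiener measure, under which
\[
\X_t=\x-\int_0^t\bm\theta_s\dd s+\W_t
\]
for a standard Brownian motion $\W$. We suppress the dependence of $\W$ on $\bm\theta$. With $F(\x)=\|\x\|^2$, and with payoff zero on $\{\tau=\infty\}$, define
\begin{align*}
V_\lambda(\x)&=\sup_\tau\inf_{\|\bm\theta\|\le\lambda}\E_\x^{\Q^{\bm\theta}}\left[e^{-r\tau}F(\X_\tau)\right],
& C_\lambda&=\{V_\lambda>F\},\\
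\hat V_\kappa(\x)&=\sup_\tau\inf_{\|\bm\theta\|_\infty\le\kappa}\E_\x^{\Q^{\bm\theta}}\left[e^{-r\tau}F(\X_\tau)\right],
& \hat C_\kappa&=\{\hat V_\kappa>F\}.
\end{align*}
Under each of these measures $e^{-rt}F(\X_t)$ tends to zero and has an integrable supremum. The sets $C_\lambda$ decrease in $\lambda$, and the best levels in \eqref{sandwich} are
\[
\lambda_d^{\rm in}=\inf\{\lambda>0:C_\lambda\subseteq\hat C_\kappa\}\le\kappa\sqrt d,\qquad
\lambda_d^{\rm out}=\sup\{\lambda>0:\hat C_\kappa\subseteq C_\lambda\}\ge\kappa .
\]
These levels also limit any improvement of the inequalities $V_{\kappa\sqrt d}\le\hat V_\kappa\le V_\kappa$, because an inequality between values implies the corresponding inclusion. We write $\Ball(\rho)$ for the open ball of radius $\rho$ about the origin, $\mathbf e_1$ for the first unit vector and $\mathbf 1=(1,\dots,1)$.

The Euclidean problem is solved in \citet[Section 4]{AC}. We recall the solution in a form which allows $d$ to grow.

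\begin{lemma}\label{ball}
We have $C_\lambda=\Ball(R)$, where $R=R_d(\lambda)$ is finite and $rR^2+2\lambda R>d$. Let $r$ be fixed, $d\to\infty$ and $\lambda/\sqrt d\to\beta\in[0,\infty)$. Then $R/\sqrt d$ tends to the positive root of $rz^2+2\beta z=1$. If $\beta=0$, then also $rR^2+2\lambda R-d\to2$.
\end{lemma}

\begin{proof}
Let $u(s)=\sum_jc_js^j$, where $c_0=1$, $c_1=0$ and
\[
j(j+d-2)c_j=2\lambda(j-1)c_{j-1}+2rc_{j-2},\qquad j\ge2.
\]
This entire function solves $u''+((d-1)/s-2\lambda)u'=2ru$. Since $c_j>0$ for $j\ge2$, the function $q(s)=su'(s)/u(s)$ increases from $0$ to $\infty$ with positive derivative on $(0,\infty)$. The root $R$ of $q(R)=2$ is thus the unique maximizer of $s^2/u(s)$. From $sq'=2rs^2+2\lambda sq-q(q+d-2)$ we get
\begin{equation}\label{riccati}
rR^2+2\lambda R-d=\tfrac12Rq'(R)>0.
\end{equation}
Consider the function equal to $R^2u(\|\x\|)/u(R)$ in $\Ball(R)$ and to $F$ outside. It is $C^1$ and piecewise $C^2$, and it exceeds $F$ exactly on $\Ball(R)$. By \eqref{riccati} it is $r$-superharmonic under the drift $-\lambda\x/\|\x\|$. In $\Ball(R)$ it is $r$-subharmonic under every admissible drift. By It\^o's formula it equals $V_\lambda$.

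As $d\to\infty$, the Taylor coefficients of $z\mapsto u(z\sqrt d)$ converge to those of the solution $f_\beta$ of
\[
(1-2\beta z)f'=2rzf,\qquad f(0)=1.
\]
For each $\beta'>\beta$, the recursion shows that they are eventually dominated by those of $f_{\beta'}$. The convergence is therefore locally uniform in the complex disc $|z|<1/(2\beta)$. Hence $q(z\sqrt d)\to2rz^2/(1-2\beta z)$ locally uniformly on $(0,1/(2\beta))$, together with the derivatives in $z$. This gives the limit of $R/\sqrt d$. For $\beta=0$ it also gives $Rq'(R)\to4$, and \eqref{riccati} completes the proof.
\end{proof}

In particular, $\hat C_\kappa$ is bounded. Let $\Q^*$ be the measure generated by $\theta^i_t=\kappa\sgn(X^i_t)$. Denote its expectation by $\E^*$ and the generator of $\X$ by $\mathcal A=\frac12\Delta-\kappa\sum_i\sgn(x_i)\partial_i$. Put
\[
g(\x)=(\mathcal A-r)F(\x)=d-2\kappa\|\x\|_1-r\|\x\|^2,\qquad G=\{g>0\}.
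\]
We call $G$ the myopic continuation region. By Tanaka's formula and Skorokhod's lemma, under $\Q^*$,
\begin{equation}\label{skorokhod}
|X^i_t|=\max\Big\{|x_i|+Y^i_t,\;Y^i_t-\min_{s\le t}Y^i_s\Big\},
\end{equation}
where the $Y^i$ are independent Brownian motions with drift $-\kappa$. The measure $\Q^*$ is identified as the worst case for $d=2$ in \citet[Section 4.2]{AC}. We include a proof for all $d$, along with the regularity needed below.

\begin{lemma}\label{box}
The function $\hat V_\kappa$ is convex, continuously differentiable, and invariant under permutations and sign changes of the coordinates. Moreover,
\begin{equation}\label{premium}
w(\x):=\hat V_\kappa(\x)-F(\x)=\sup_\tau\E^*_\x\int_0^\tau e^{-rt}g(\X_t)\dd t
\end{equation}
is nonincreasing in each $|x_i|$, and $G\subseteq\hat C_\kappa$. In $\hat C_\kappa$ we have $\hat V_\kappa\in W^{3,p}_{\rm loc}$ for all $p<\infty$ and $(\mathcal A-r)\hat V_\kappa=0$.
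\end{lemma}

\begin{proof}
Let $v(\x)=\sup_\tau\E^*_\x[e^{-r\tau}F(\X_\tau)]$, so that $v\ge\hat V_\kappa$. By It\^o's formula, $v-F$ is the right side of \eqref{premium}. We use the standard theory of Markovian stopping problems \citep{PS}. The value does not depend on the filtration in which $(|X^i|)_{i\le d}$ is Markov, so we may use the same $Y^i$ in \eqref{skorokhod} for all starting points. The right side of \eqref{skorokhod} is nonnegative, convex and nondecreasing in $|x_i|$. Thus $v$ is convex and nondecreasing in each $|x_i|$, while $v-F$ is nonincreasing in each $|x_i|$. Also, $v$ has the stated symmetries and at most quadratic growth.

If $v$ had two subgradients at $\x$, then $\E^*_\x v(\X_t)\ge v(\x)+c\sqrt t$ for some $c>0$ and all small $t$. This contradicts $e^{-rt}\E_\x^*v(\X_t)\le v(\x)$. Hence $v$ is differentiable and, being convex, it is $C^1$.

In the open set $\{v>F\}$ the function $v$ is $r$-harmonic for $\X$. On a small ball, the Dirichlet problem for $\mathcal A-r$ with boundary values $v$ has a solution in $W^{2,p}_{\rm loc}$ \citep[Corollary 9.18]{GT}. By the It\^o--Krylov formula \citep[Section 2.10]{Kr} this solution is $v$. Since $\sgn(x_i)\partial_iv=|\partial_iv|$, the equation reads
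\[
\tfrac12\Delta v=\kappa\|\nabla v\|_1+rv.
\]
The right side is in $W^{1,p}_{\rm loc}$, so $v\in W^{3,p}_{\rm loc}$ for all $p$, and in particular $v\in C^2$ there. Let $\tau^*$ be the exit time from $\{v>F\}$. The last equation shows that $e^{-r(t\wedge\tau^*)}v(\X_{t\wedge\tau^*})$ is a uniformly integrable submartingale whenever $\|\bm\theta\|_\infty\le\kappa$. Therefore $\hat V_\kappa\ge v$. Finally, using the exit time from $G$ in \eqref{premium} gives $G\subseteq\hat C_\kappa$.
\end{proof}

The next lemma says that $\hat V_\kappa$ is Schur convex as a function of the squared coordinates. We write $\x'=(x_2,\dots,x_d)$.

\begin{lemma}\label{schur}
For all $\x\in\R^d$,
\[
\hat V_\kappa\big(\|\x\|\mathbf 1/\sqrt d\big)\le\hat V_\kappa(\x)\le\hat V_\kappa(x_1,\|\x'\|,0,\dots,0)\le\hat V_\kappa(\|\x\|\mathbf e_1).
\]
\end{lemma}

\begin{proof}
Write $v=\hat V_\kappa$ and consider the continuous function $h=x_1\partial_2v-x_2\partial_1v$ on the bounded open set $\Omega=\hat C_\kappa\cap\{x_1>x_2>0\}$. By symmetry, $h=0$ where $x_2=0$ or $x_1=x_2$. Outside $\hat C_\kappa$ we have $\nabla v=\nabla F$, so $h=0$ there too. Thus $h=0$ on $\partial\Omega$.

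In $\Omega$ the coefficients of $\mathcal A$ do not depend on $x_1,x_2$. Hence $\partial_1v$ and $\partial_2v$ solve the same equation as $v$, and
\[
(\mathcal A-r)h=\kappa(\partial_1v-\partial_2v)\quad\text{a.e. in }\Omega.
\]
The right side is nonnegative, because $v$ is convex and symmetric in $x_1,x_2$. The maximum principle \citep[Theorem 9.1]{GT} gives $h\le0$ on $\{x_1\ge x_2\ge0\}$.

Consequently, rotating any pair of coordinates towards the diagonal does not increase $v$. Rotating pairs onto an axis proves the last two inequalities. For the first, take $\x$ with nonnegative coordinates, choose one coordinate above and one below $\|\x\|/\sqrt d$, and rotate them towards each other until one attains this value. After at most $d-1$ steps all coordinates are equal.
\end{proof}

Lemma \ref{schur} shows that $\hat C_\kappa$ extends farthest along the axes and least along the diagonals. The two inclusions in \eqref{sandwich} are decided in these directions.

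\section{The Myopic Boundary and the Outer Inclusion}

Let $\x\in\partial G$ have $n$ nonzero and $k=d-n$ zero coordinates. Then $n\ge1$, and by symmetry we may assume $x_1,\dots,x_n>0$. Since $g(\x)=0$, the number $a>0$ defined by
\begin{equation}\label{a}
a^2=\sum_{i\le n}(\kappa+rx_i)^2=\kappa^2n+rd
\end{equation}
depends on $\x$ only through $n$. Introduce the standard Brownian motion
\begin{equation}\label{B}
B_t=-\frac1a\sum_{i\le n}(\kappa+rx_i)W^i_t.
\end{equation}
For small $t$, the gain $g(\X_t)$ is close to $2aB_t-2\kappa\sum_{i>n}|W^i_t|$. The first term makes waiting valuable, while the second is a cost of the same order $\sqrt t$. Our main theorem determines which of them prevails.

\begin{theorem}\label{contact}
Let $\x\in\partial G$ have $n$ nonzero and $k$ zero coordinates.\\
(A) If $\kappa^2k^2\le\frac{27\pi}8(\kappa^2n+rd)$, then $\x\in\hat C_\kappa$.\\
(B) There is an absolute constant $K_0$ with the following property. If $0<\varepsilon\le1$, $d\ge K_0\varepsilon^{-16}$,
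\begin{equation}\label{conditions}
\kappa^2k^2\ge(1+\varepsilon)^2\frac{27\pi}8(\kappa^2n+rd)\quad\text{and}\quad(2+2\sqrt2)\kappa^2n\le rd,
\end{equation}
then $\x\notin\hat C_\kappa$. Moreover, $\hat C_\kappa\cap E=G\cap E$ for every coordinate subspace $E$ of dimension $n$.
\end{theorem}

\begin{proof}[Proof of (A)]
We work under $\Q^*$. For a constant $K$ depending on $\x$ and the parameters,
\[
g(\X_t)\ge2aB_t-2\kappa\sum_{i>n}|W^i_t|-K(t+\|\W_t\|^2),\qquad t\le1.
\]
For a bounded stopping time $\tau$ of $\W$, It\^o's formula gives
\[
\E^*\int_0^\tau\Big(2aB_t-2\kappa\sum_{i>n}|W^i_t|\Big)\dd t=\frac23\,\Theta(\tau),\qquad
\Theta(\tau):=a\,\E^*B_\tau^3-\kappa\sum_{i>n}\E^*|W^i_\tau|^3.
\]
Apply the rule $\tau$ to $(\eta^{-1}\W_{\eta^2t})_{t\ge0}$ and multiply the result by $\eta^2$. Inserting this stopping time in \eqref{premium} gives $w(\x)\ge\frac23\Theta(\tau)\eta^3-O(\eta^4)$ as $\eta\to0$. It is therefore enough to find a bounded $\tau$ with $\Theta(\tau)>0$. If $k=0$, a truncation of the exit time of $B$ from $(-1,2)$ will do.

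Let $k\ge1$ and $\mathbf U=(W^i)_{i>n}$. For $k/6\le c<k/3$ define
\begin{gather*}
D_c=\{(y,\mathbf z)\in\R\times\R^k:y>0,\ \|\mathbf z\|^2<cy^2\},\\
\tau_c=\inf\{t\ge1:(B_t,\mathbf U_t)\notin D_c\},\qquad A_c=\{(B_1,\mathbf U_1)\in D_c\}.
\end{gather*}
The polynomial $P(y,\mathbf z)=y^3-\frac3ky\|\mathbf z\|^2$ is harmonic. It satisfies $P\ge(1-3c/k)y^3$ in $D_c$, with equality on $\partial D_c$. For $T\ge1$, optional stopping gives
\[
(1-3c/k)\,\E^*[B^3_{\tau_c\wedge T};A_c]\le\E^*[P(B_1,\mathbf U_1);A_c].
\]
Since $\tau_c=1$ outside $A_c$, the martingale $B_{\tau_c\wedge T}$ is bounded in $L^3$. The Doob and Burkholder--Davis--Gundy inequalities yield $\E^*\tau_c^{3/2}<\infty$ and $\E^*\sup_{t\le\tau_c}\|\W_t\|^3<\infty$. We may thus apply optional stopping at $\tau_c$, and obtain
\[
L_c:=\E^*[B_{\tau_c}^3;A_c]=\frac{\E^*[P(B_1,\mathbf U_1);A_c]}{1-3c/k}\longrightarrow\infty\qquad\text{as }c\uparrow k/3.
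\]
The law of $\mathbf U_{\tau_c}$ is rotation invariant, and $\|\mathbf U_{\tau_c}\|=\sqrt c\,B_{\tau_c}$ on $A_c$. Let $\omega_k$ be the third absolute moment of one coordinate of a uniform point on the unit sphere of $\R^k$. As $c\uparrow k/3$,
\[
\Theta(\tau_c)=L_c\big(a-\kappa k\,\omega_kc^{3/2}\big)+O(1).
\]
By Jensen's inequality, $\sqrt{8/\pi}=\omega_k\E^*\|\mathbf U_1\|^3>\omega_kk^{3/2}$. Therefore
\[
\kappa k\,\omega_k(k/3)^{3/2}<\kappa k\sqrt{8/(27\pi)}\le a,
\]
and $\Theta(\tau_c)\to\infty$. Dominated convergence gives $\Theta(\tau_c\wedge T)>0$ for suitable $c$ and $T$.
\end{proof}

For part (B) we need two estimates which hold uniformly over stopping times. The first follows from the case $p=3$ of the inequality of \citet{Da}, and we include a short proof. The second says that stopping cannot significantly reduce the average size of many independent coordinates.

\begin{lemma}\label{estimates}
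Let $0<\delta\le1/16$, let $\sigma\le\delta$ be a stopping time, and put $J=\E\sigma^{3/2}$. All Brownian motions below refer to the filtration of $\sigma$.\\
(A) For a standard Brownian motion $B$ we have $\E\int_0^\sigma B_t\dd t\le\sqrt3\,J$.\\
(B) Let $S_t=\sum_{i=1}^k|\xi^i_t|$, where $\bm\xi$ is a standard $k$-dimensional Brownian motion plus an adapted drift whose coordinates are bounded by $1$. With $c=\sqrt{2/\pi}-2\sqrt\delta$,
\[
\E\int_0^\sigma\min\{S_t,ck\sqrt t\}\dd t\ge\frac23\,kJ\big(c-\delta^{-3/2}k^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
(A) Let $\Psi(t,y)=\frac16(y-\sqrt{3t})^2(y+2\sqrt{3t})=\frac16y^3-\frac32ty+\sqrt3\,t^{3/2}$ for $y\ge\sqrt{3t}$, and $\Psi=0$ otherwise. This function is nonnegative and $C^1$, with $\partial_y\Psi$ locally Lipschitz. On both sides of the curve $y=\sqrt{3t}$,
\[
\partial_t\Psi+\tfrac12\partial_y^2\Psi\le\tfrac{3\sqrt3}2\sqrt t-y.
\]
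It\^o's formula gives $0\le\E\Psi(\sigma,B_\sigma)\le\sqrt3J-\E\int_0^\sigma B_t\dd t$.

(B) Let $\W$ be the driving Brownian motion. For $t\le\delta$,
\[
S_t\ge\sum_i|\xi^i_{\delta t}+W^i_t-W^i_{\delta t}|-kt.
\]
Given $\mathcal F_{\delta t}$, the summands are independent. Each has mean at least $\sqrt{2(1-\delta)t/\pi}$ and variance at most $t$. The right side thus has conditional mean at least $ck\sqrt t$, and
\[
\E\big[(ck\sqrt t-S_t)^+\,\big|\,\mathcal F_{\delta t}\big]\le\sqrt{kt}.
\]
Since $\{\sigma>t\}\subseteq\{\sigma>\delta t\}\in\mathcal F_{\delta t}$, it follows that
\[
\E\int_0^\sigma(ck\sqrt t-S_t)^+\dd t\le\int_0^\delta\mathbb P(\sigma>\delta t)\sqrt{kt}\dd t\le\frac23\sqrt k\,\delta^{-3/2}J.
\]
Subtract this from $\E\int_0^\sigma ck\sqrt t\dd t=\frac23ckJ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{contact}(B)]
Replacing $(\x,t,\kappa)$ by $(\sqrt r\,\x,rt,\kappa/\sqrt r)$, we may assume $r=1$. In this proof $K$ denotes absolute constants. It suffices to find one admissible measure under which
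\begin{equation}\label{goal}
\E\big[e^{-\tau}\|\X_\tau\|^2\big]\le\|\x\|^2
\end{equation}
for all bounded stopping times $\tau$. Fatou's lemma then gives \eqref{goal} for all $\tau$.

\emph{Step 1: the measure.} From $g(\x)=0$ we have $d\le\|\x\|^2+2\kappa\sqrt n\|\x\|$. Together with the second condition in \eqref{conditions}, this implies
\begin{equation}\label{sizes}
2\kappa^2n\le\|\x\|^2,\qquad d\le(1+\sqrt2)\|\x\|^2,\qquad\kappa^2n\le d/4,\qquad d\le a^2\le5d/4.
\end{equation}
Define $\mu$ by $\mu k=(1+\varepsilon)\sqrt{27\pi/8}\,a$. Then $\mu\le\kappa$ by \eqref{conditions}, and $3\sqrt d\le\mu k\le8\sqrt d$. If $\kappa>1$, then $k\ge3d/4$ by \eqref{sizes}. Hence, for $d\ge121$, we have in all cases
\[
\mu\le1,\qquad k\ge\sqrt d.
\]
We use the measure $\Q$ with $\theta^i=\kappa$ for $i\le n$ and $\theta^i=\mu\sgn(X^i)$ for $i>n$. It is admissible, and $\|\bm\theta\|^2\le2d$.

\emph{Step 2: a decomposition.} Put
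\[
S_t=\sum_{i>n}|X^i_t|,\qquad\tilde B_t=\frac1{\sqrt n}\sum_{i\le n}W^i_t,\qquad M_t=\int_0^t(\X_s-\x)\cdot\mathrm d\W_s.
\]
It\^o's formula and $d-2\kappa\|\x\|_1=\|\x\|^2$ give
\begin{gather*}
\|\X_t\|^2=\|\x\|^2(1+t)+\kappa^2nt^2-2\mu\int_0^tS_s\dd s+N_t,\\
N_t=2\x\cdot\W_t+2M_t-2\kappa\sqrt n\int_0^t\tilde B_s\dd s.
\end{gather*}
The process $e^{-t}N_t$ has drift $e^{-t}(2aB_t+H_t)$, where $B$ is given by \eqref{B} and
\[
H_t=2\kappa\sqrt n\int_0^t\tilde B_s\dd s-2M_t.
\]
The left side of \eqref{goal} minus the right side is therefore $I_1+I_2+I_3$, where
\begin{align*}
I_1&=\E\big[e^{-\tau}\big(\|\x\|^2(1+\tau)+\kappa^2n\tau^2\big)\big]-\|\x\|^2,\\
I_2&=-2\mu\,\E\Big[e^{-\tau}\int_0^\tau S_t\dd t\Big],\qquad
I_3=\E\int_0^\tau e^{-t}(2aB_t+H_t)\dd t.
\end{align*}
Fix $\delta\in(0,1/16]$ and set $\sigma=\tau\wedge\delta$, $J=\E\sigma^{3/2}$ and $p=\Q(\tau>\delta)$.

\emph{Step 3: the costs of waiting.} The function $\gamma(t)=1-e^{-t}(1+t+t^2/2)$ is nonnegative and increasing, and $\gamma(\delta)\ge\delta^3/(6e)$. By \eqref{sizes},
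\begin{equation}\label{I1}
I_1\le-\|\x\|^2\,\E\gamma(\tau)\le-\frac{d\,\delta^3}{40}\,p.
\end{equation}
With $c$ as in Lemma \ref{estimates}(B), we have pathwise
\[
e^{-\tau}\int_0^\tau S_t\dd t\ge e^{-\delta}\int_0^\sigma\min\{S_t,ck\sqrt t\}\dd t-k\,1_{\{\tau>\delta\}}.
\]
Our choice of $\mu$ gives $\frac43\sqrt{2/\pi}\,\mu k=2\sqrt3(1+\varepsilon)a$. Thus Lemma \ref{estimates}(B), $\mu k\le8\sqrt d$ and $k\ge\sqrt d$ yield
\begin{equation}\label{I2}
I_2\le-2\sqrt3(1+\varepsilon)aJ+K\sqrt d\,\Big(\big(\sqrt\delta+\delta^{-3/2}d^{-1/4}\big)J+p\Big).
\end{equation}

\emph{Step 4: the gain from waiting.} Define
\[
\Lambda=\sup_{t\le\sigma}\bigg(\sqrt t+|B_t|+|\tilde B_t|+\frac{\|\X_t-\x\|}{\sqrt d}+\Big(\frac{|M_t|}{\sqrt d}\Big)^{1/2}\bigg).
\]
We claim that $\E\Lambda^3\le KJ$. For the first four terms this follows from the one-dimensional Burkholder--Davis--Gundy inequality, since $\sigma\le1$,
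\[
\|\X_t-\x\|\le\|\W_t\|+\sqrt{2d}\,t\quad\text{and}\quad d^{-3/2}\|\W_t\|^3\le d^{-1}\sum_i|W^i_t|^3.
\]
For the last term, the same inequality and the Cauchy--Schwarz inequality give
\[
\E\sup_{t\le\sigma}|M_t|^{3/2}\le K\,\E\Big[\sigma^{3/4}\sup_{t\le\sigma}\|\X_t-\x\|^{3/2}\Big]\le Kd^{3/4}J.
\]
This proves the claim.

For $t\le\sigma$ we have $|H_t|+2a(1-e^{-t})|B_t|\le K\sqrt d\,\Lambda^2$. Also $\sigma\Lambda^2\le\sqrt\delta\,\Lambda^3$. By Lemma \ref{estimates}(A),
\[
\E\int_0^\sigma e^{-t}(2aB_t+H_t)\dd t\le2\sqrt3\,aJ+K\sqrt{d\delta}\,J.
\]
On the event $\{\tau>\delta\}\in\mathcal F_\delta$ we have $\sigma=\delta$. On this event, for $t\ge\delta$,
\[
\E\big[|B_t|+|\tilde B_t|\,\big|\,\mathcal F_\delta\big]\le\Lambda+2\sqrt t,\qquad
\E\big[\|\X_t-\x\|^2\,\big|\,\mathcal F_\delta\big]\le Kd(\Lambda^2+t+t^2).
\]
Applying the conditional It\^o isometry to $M_t-M_\delta$, we obtain on the same event
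\[
\E\big[|2aB_t+H_t|\,\big|\,\mathcal F_\delta\big]\le K\sqrt d\,(1+\Lambda^2)(1+t^2).
\]
The part of $I_3$ after time $\delta$ is hence at most $K\sqrt d\,\E[1+\Lambda^2;\tau>\delta]$. Since $\Lambda^2\le\sqrt\delta\,\Lambda^3+1/\delta$, we arrive at
\begin{equation}\label{I3}
I_3\le2\sqrt3\,aJ+K\sqrt d\,\big(\sqrt\delta\,J+p/\delta\big).
\end{equation}

\emph{Step 5: conclusion.} Adding \eqref{I1}--\eqref{I3} and using $a\ge\sqrt d$ gives
\[
I_1+I_2+I_3\le\sqrt d\,J\Big(-2\sqrt3\,\varepsilon+K\sqrt\delta+K\delta^{-3/2}d^{-1/4}\Big)+p\Big(\frac{K\sqrt d}\delta-\frac{d\,\delta^3}{40}\Big).
\]
We may assume $K\ge4$ and choose $\delta=(\varepsilon/K)^2$. Both brackets are negative if $d\ge K_0\varepsilon^{-16}$ with $K_0$ large enough. This proves \eqref{goal}, so $\x\notin\hat C_\kappa$.

The conditions \eqref{conditions} remain valid when $n$ decreases and $d$ is fixed. Hence $w=0$ on all of $E\cap\partial G$. Since $w$ is nonincreasing along rays from the origin, it vanishes on $E\setminus G$. Together with $G\subseteq\hat C_\kappa$, this proves the last assertion.
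\end{proof}

\begin{rmk}
Fix $\kappa,r$ with $r\ge(2+2\sqrt2)\kappa^2$. The second condition in \eqref{conditions} then holds for every $n$. By the two parts of Theorem \ref{contact}, the least codimension of a coordinate subspace on which $\hat C_\kappa$ and $G$ agree is
\[
(1+o(1))\sqrt{\frac{27\pi}8\Big(1+\frac r{\kappa^2}\Big)d},\qquad d\to\infty.
\]
In contrast, if $d\le4$, then $k^2\le9<27\pi/8$ at every point of $\partial G$. In these dimensions $\overline G\subseteq\hat C_\kappa$ for all $\kappa$ and $r$, so the two boundaries never touch.
\end{rmk}

We now apply Theorem \ref{contact} to the outer inclusion. The myopic boundary meets the axes at distance
\[
R_*=\frac{\sqrt{\kappa^2+rd}-\kappa}r
\]
from the origin. Let $\rho_d=\sup\{\|\x\|:\x\in\hat C_\kappa\}$ be the circumradius of the continuation region.

\begin{theorem}\label{outer}
(A) If $r/\kappa^2\ge\frac8{27\pi}d$, then $\rho_d>R_*$.\\
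(B) For each $\varepsilon\in(0,1)$ there is a $d_0(\varepsilon)$ such that, whenever $d\ge d_0(\varepsilon)$ and
\[
\frac{10}d\le\frac r{\kappa^2}\le(1-\varepsilon)\frac8{27\pi}\,d,
\]
we have $\rho_d=R_*$. In this case $R_*\mathbf e_1\in\partial\hat C_\kappa$, and $\hat C_\kappa$ is contained in the circular cone
\[
\big\{\x:\kappa\|\x'\|<\sqrt{\kappa^2+rd}\,(R_*-x_1)\big\}
\]
with vertex at that point. Thus $\hat C_\kappa$ has a corner on each of the $2d$ half-axes.\\
(C) For fixed $\kappa$ and $r$, we have $\lambda_d^{\rm out}=\kappa+(1+o(1))\sqrt{r/d}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
(A) By Theorem \ref{contact}(A), the point $R_*\mathbf e_1$ belongs to the open set $\hat C_\kappa$.

(B) We have $(1+\varepsilon/2)^2(1-\varepsilon)<1$ and $2(2+2\sqrt2)<10$. For large $d$, Theorem \ref{contact}(B) therefore applies with $n=2$ and with $\varepsilon/2$ in place of $\varepsilon$. If $\x\in\hat C_\kappa$, then $(x_1,\|\x'\|,0,\dots,0)\in\hat C_\kappa$ by Lemma \ref{schur}, and so this point lies in $G$. That is,
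\begin{equation}\label{lens}
r\|\x\|^2+2\kappa(|x_1|+\|\x'\|)<d=rR_*^2+2\kappa R_*.
\end{equation}
Since $|x_1|+\|\x'\|\ge\|\x\|$, we get $\|\x\|<R_*$. As $G\subseteq\hat C_\kappa$, this shows $\rho_d=R_*$ and $R_*\mathbf e_1\in\partial\hat C_\kappa$. Inserting $\|\x\|^2\ge R_*^2+2R_*(x_1-R_*)$ and $|x_1|\ge x_1$ in \eqref{lens} gives the cone.

(C) For large $d$, part (B) shows that $\hat C_\kappa\subseteq C_\lambda$ if and only if $R_d(\lambda)\ge R_*$. Let $\lambda=\kappa+c/R_*$ with $c>0$ fixed. Then $rR_*^2+2\lambda R_*=d+2c$, while Lemma \ref{ball} gives $rR_d(\lambda)^2+2\lambda R_d(\lambda)=d+2+o(1)$. The inclusion therefore eventually holds if $c<1$ and eventually fails if $c>1$. Finally, $R_*\sim\sqrt{d/r}$.
\end{proof}

Theorem \ref{outer} shows that the level $\kappa$ in \eqref{sandwich} can be raised only by a vanishing amount. It also shows that the closed formula for the circumradius ceases to hold when $r/\kappa^2$ reaches $(1+o(1))8d/(27\pi)$.

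\section{The Inner Inclusion}

In this section $\kappa$ and $r$ are fixed. Constants may depend on them, but not on $d$. Let $Z^s$ be the reflected Brownian motion with drift $-\kappa$ started at $s\ge0$, realized for all $s$ by \eqref{skorokhod} with the same $Y$. Put $g_1(z)=1-2\kappa z-rz^2$ and
\[
\phi_s(t)=e^{-rt}\E(Z^s_t)^2-s^2=\int_0^te^{-ru}\,\E g_1(Z^s_u)\dd u.
\]
This is the gain, per coordinate, from waiting until the deterministic time $t$. It is nonincreasing in $s$. Define
\[
s_*=\sup\{s\ge0:\phi_s(t)>0\text{ for some }t>0\},
\]
and let $s_0=(\sqrt{\kappa^2+r}-\kappa)/r$ be the positive root of $g_1$. Since $\phi_s'(0)=g_1(s)$, we have $s_*\ge s_0$. We will use the identity
\begin{equation}\label{second}
\E(Z^s_t)^2=s^2+t-2\kappa\int_0^t\E Z^s_u\dd u.
\end{equation}
It gives $\E Z^s_t\le s+\sqrt t$. Together with $|Z^s-Z^{s'}|\le|s-s'|$, this yields
\begin{equation}\label{lipschitz}
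|\phi_s(t)-\phi_{s'}(t)|\le K|s-s'|(1+s+s')(t\wedge1).
\end{equation}
For $s=1/\sqrt r$, \eqref{second} shows that $\phi_s(t)\le-c(t\wedge1)$ for some $c>0$. Hence $s_*<1/\sqrt r$ by \eqref{lipschitz}.

\begin{lemma}\label{inradius}
For every $d$ we have $\Ball(s_*\sqrt d)\subseteq\hat C_\kappa$. If $s>s_*$, then $s\mathbf 1\notin\hat C_\kappa$ for all sufficiently large $d$.
\end{lemma}

\begin{proof}
If $s<s_*$, a deterministic time in \eqref{premium} shows that $s\mathbf 1\in\hat C_\kappa$. The first claim follows from Lemma \ref{schur}.

Let $s>s'>s_*$ and $\x=s\mathbf 1$. Constants may now also depend on $s$ and $s'$. Since $\phi_{s'}\le0$,
\[
\phi_s(t)\le-2\kappa\int_0^te^{-ru}\,\E[Z^s_u-Z^{s'}_u]\dd u\le-2c(t\wedge1)
\]
for some $c>0$. Here we used that the integrand is continuous, nonnegative, and positive at $u=0$. By \eqref{lipschitz} and the Cauchy--Schwarz inequality, there is an $\eta\in(0,1)$, independent of $d$, such that on $D=\{\y:\|\y-\x\|\le\eta\sqrt d\}$
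\begin{equation}\label{mean}
\int_0^te^{-ru}\,\E^*_\y g(\X_u)\dd u=\sum_i\phi_{|y_i|}(t)\le-c\,d\,(t\wedge1).
\end{equation}
Dividing by $t$ and letting $t\to0$ shows that $g\le-cd$ on $D$.

Under $\Q^*$ the coordinates are independent and $|X^i_t-y_i|\le|W^i_t|+\kappa t$. Thus, for $\y\in D$,
\[
\Var_\y g(\X_t)\le K\sum_i(1+y_i^2)(1+t)^4\le Kd(1+t)^4.
\]
In \eqref{premium}, split $g(\X_t)$ into its mean and its fluctuation. By \eqref{mean} the mean contributes at most zero for every $\tau$. Hence
\[
w(\y)\le\int_0^\infty e^{-rt}\sqrt{\Var_\y g(\X_t)}\dd t\le K\sqrt d,\qquad\y\in D.
\]

To improve this to $w(\x)=0$ we use the standard quadratic barrier for obstacle problems. Let $b(\y)=c\|\y-\x\|^2/(1+2\kappa)$. On $D$ we have $(\mathcal A-r)b\le cd$. In $\hat C_\kappa\cap D$ we have $(\mathcal A-r)w=-g\ge cd$. On $\partial D$ we have $b=c\eta^2d/(1+2\kappa)\ge w$ for large $d$, and outside $\hat C_\kappa$ we have $w=0\le b$. The maximum principle gives $w\le b$ on $D$, and so $w(\x)=0$.
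\end{proof}

\begin{theorem}\label{inner}
Let $\kappa$ and $r$ be fixed and $d\to\infty$.\\
(A) If $r\ge(2+2\sqrt2)\kappa^2$, then
\[
\kappa\sqrt d-\sqrt{\frac{27\pi}{32}(\kappa^2+r)}-o(1)\le\lambda_d^{\rm in}\le\kappa\sqrt d.
\]
(B) If $r<(2+2\sqrt2)\kappa^2$, then
\[
\frac{\lambda_d^{\rm in}}{\kappa\sqrt d}\longrightarrow\alpha:=\frac{1-rs_*^2}{2\kappa s_*}\in(0,1).
\]
The constant $\alpha$ depends only on $r/\kappa^2$ and tends to $1/\sqrt2$ as $r/\kappa^2\to0$.
\end{theorem}

\begin{proof}
(A) Fix $\varepsilon\in(0,1]$ and let
\[
k=\Big\lceil(1+\varepsilon)\sqrt{\tfrac{27\pi}8(1+r/\kappa^2)d}\Big\rceil,\qquad n=d-k.
\]
Let $\x\in\partial G$ have $n$ equal positive coordinates and $k$ zero coordinates. For large $d$, Theorem \ref{contact}(B) gives $\x\notin\hat C_\kappa$. On the other hand, $r\|\x\|^2+2\kappa\sqrt n\|\x\|=d$, so $\x\in C_{\kappa\sqrt n}$ by Lemma \ref{ball}. Hence
\[
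\lambda_d^{\rm in}\ge\kappa\sqrt{d-k}=\kappa\sqrt d-(1+\varepsilon)\sqrt{\tfrac{27\pi}{32}(\kappa^2+r)}+o(1).
\]
Since $\varepsilon$ is arbitrary, this proves (A).

(B) By Lemma \ref{inradius}, the largest centered ball in $\hat C_\kappa$ has radius $(s_*+o(1))\sqrt d$. By Lemma \ref{ball}, $R_d(\beta\sqrt d)/\sqrt d$ tends to a strictly decreasing function of $\beta$ which equals $s_*$ at $\beta=\alpha\kappa$. This proves the convergence. We have $\alpha>0$ because $s_*<1/\sqrt r$.

To see that $\alpha<1$, we show that $s_*>s_0$. The probability that $Z^{s_0}$ reaches zero before time $t$ vanishes faster than any power of $t$. Therefore, as $t\to0$,
\[
\E(Z^{s_0}_t)^2=(s_0-\kappa t)^2+t+o(t^2)=s_0^2(1+rt)+\kappa^2t^2+o(t^2),
\]
and
\[
\phi_{s_0}(t)=\big(\kappa^2-\tfrac12r^2s_0^2\big)t^2+o(t^2).
\]
The coefficient is positive exactly when $\sqrt{\kappa^2+r}<(1+\sqrt2)\kappa$, which is our assumption. Now \eqref{lipschitz} gives $s_*>s_0$.

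By Brownian scaling $\alpha$ depends only on $r/\kappa^2$. Let $\kappa=1$. It remains to show that $s_*\to1/\sqrt2$ as $r\to0$. The stationary law of $Z^s$ is exponential with mean $1/2$, and both $\E Z^s_t$ and $\E(Z_t^s)^2$ tend to $1/2$ as $t\to\infty$. For $s<1/\sqrt2$ we thus have $\phi_s(t)>0$ for some $t$ and all small $r$. This gives $\liminf_{r\to0}s_*\ge1/\sqrt2$.

For the reverse bound take $s=1/\sqrt2$ and $f(t)=\E Z^s_t$. The shape of $f$ was studied by \citet{AW}, and we derive what we need. By \eqref{skorokhod}, $f(t)=s-t+\E(\max_{u\le t}(-Y_u)-s)^+$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=(t-s)/\sqrt t$. Integrating the first passage density of $-Y$ over the levels above $s$ gives
\[
f'(t)=-1+\Phi(z)+\frac{\varphi(z)}{\sqrt t},\qquad f''(t)=\frac{\varphi(z)}{2t^{5/2}}\big(s^2-(1-s)t\big).
\]
So $f'$ increases from $-1$ and then decreases to $0$. Consequently $f$ first decreases from $s>1/2$ and then increases to $1/2$. By \eqref{second}, $\E(Z_t^s)^2$ has derivative $1-2f(t)$, so it first decreases and then increases. Its initial and limiting values are both $1/2=s^2$. Hence $\phi_s\le0$, and $s_*\le1/\sqrt2$ for every $r$.
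\end{proof}

Theorem \ref{inner} has a simple interpretation. On the diagonal, the worst case drifts for the box and for the circumscribed ball coincide. As time passes the coordinates spread out, and the box can no longer produce an inward drift of length $\kappa\sqrt d$. In the high-dimensional limit, waiting for this effect pays exactly when $r<(2+2\sqrt2)\kappa^2$.

\begin{rmk}
The constant $2+2\sqrt2$ in Theorem \ref{contact}(B) cannot be replaced by any smaller $\gamma>0$. Take $r=\gamma\kappa^2$ and $k=\lceil d^{3/4}\rceil$, and let $\x\in\partial G$ have $d-k$ equal nonzero coordinates. The modified hypotheses hold for large $d$. However, $\|\x\|/\sqrt d\to s_0<s_*$, so $\x\in\hat C_\kappa$ by Lemma \ref{inradius}.
\end{rmk}

\section{Conclusions}

We determined how far the comparison \eqref{sandwich} between box and Euclidean ambiguity can be improved for the quadratic payoff when the parameters are fixed and the dimension grows. The outer level admits only a correction of order $d^{-1/2}$. The inner level can be lowered by a constant factor if and only if $r<(2+2\sqrt2)\kappa^2$. We also found that in high dimension part of the optimal boundary is explicit. It coincides with the myopic boundary on coordinate subspaces of large codimension, and it has corners on the axes.

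Three questions remain. First, we did not compute $K_0$ or optimize the exponent $16$. About the least dimension in which the two boundaries can touch, our results say only that it is finite and at least five. Second, we have not determined the best levels in a fixed low dimension, including the plane. Third, our proofs use the additive structure of the quadratic payoff, and the corresponding thresholds for other radial payoffs remain to be found.

\end{document}
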